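\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathbb{D}}

\title{\Large\bf A characterization of single-peaked domains beyond trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An extreme rule on a finite connected graph selects a node of the convex hull of the reported peaks that is closest to a fixed target. Ties may be broken in any way. Consider two or more agents and a minimally rich domain of strict preferences. We show that every node is the target of a strategy-proof extreme rule if and only if the graph is quasi-median and the domain is single-peaked with respect to some choice of cyclic orders on its maximal cliques. This extends the characterization of Bhattacharya and Pramanik (2026) from trees to all connected graphs. On median graphs, which include trees, we also determine exactly which sets of targets suffice to force single-peakedness.
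\end{abstract}

\section{Introduction}

Single-peakedness is the best known restriction under which collective choices can be made without giving agents a reason to lie. It asks that alternatives become worse as one moves away from an agent's favorite. The idea was developed for a line by \citet{black} and \citet{moulin}, and for a tree by \citet{demange}. Recently, \citet{bp} showed that on a tree the restriction can be read off the incentives of one class of rules. Each of their extreme rules selects the node closest to a given leaf in the subtree spanned by the peaks. A minimally rich domain, that is, one in which every alternative can be a peak, is single-peaked on the tree exactly when all these rules are strategy-proof. Many networks contain cycles, however, and there it is not clear in advance which networks support such rules or what single-peakedness should mean. This paper answers both questions for finite connected graphs.

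We call a rule extreme if it always selects a node of the convex hull of the peaks that is closest to a fixed target. Several nodes may be closest, and we do not restrict the choice among them. It may depend on the agents' names and on their entire preferences. Our main result concerns any connected graph, any minimally rich domain of strict preferences and two or more agents. It states that every node is the target of a strategy-proof extreme rule if and only if the graph is quasi-median and the domain is single-peaked on an orientation of it. An orientation arranges each maximal clique in a circle. Thus strategy-proofness restricts the shape of the network as well as the preferences. It also leaves only one way of breaking ties. Once the graph is known to be quasi-median, it is enough to test the targets on its boundary. For a tree these are the leaves, and we recover the theorem of \citet{bp}.

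We obtain three further results in the same setting. First, every quasi-median graph carries a domain of the required kind. Second, if all targets must use a common priority order to break ties, the characterization reduces to median graphs and ordinary single-peakedness. Third, on a median graph we find all sets of targets that suffice to force single-peakedness. This sharpens the earlier theorem even for trees, where a set suffices exactly when its hull contains every node that is not a leaf.

One line of research characterizes single-peakedness, either combinatorially \citep{bh,puppe} or through the rules that a domain admits. \citet{csz} use random rules. \citet{css} and \citet{cm} derive semi-single-peakedness on a tree and semilattice single-peakedness, respectively, from a strategy-proof rule that is unanimous, anonymous and tops-only. \citet{cz} study extreme rules on a tree with arbitrary targets, which they call projection rules. They observe that the single-peaked domain is the intersection of the semi-single-peaked domains over all targets. These four papers construct the underlying structure from the domain or the rule, under richness assumptions such as path-connectedness. We take the graph as given, but let it be arbitrary, and assume only minimal richness.

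A second line starts from a rule or from a geometry. \citet{bmn99} and \citet{bmn23} find maximal domains for given tops-only rules. \citet{sv} show that, for distance-based preferences on a continuous network, a cycle gives decisive power to some agent under every onto strategy-proof rule. Closest to our work beyond trees is \citet{np}, who characterize the onto strategy-proof rules on rich domains that are assumed to be single-peaked for a betweenness relation. They show that a neutral and non-dictatorial rule of this kind requires a median space. The strategy-proofness of extreme rules on the single-peaked domain of a median graph follows from their work and is not new. Our contribution is to derive both the geometry and the preference restriction from minimal richness, and to identify the non-median cases that then arise.

Section~\ref{Model} sets out the model. Section~\ref{extreme} defines extreme rules and collects the graph theory we need. Section~\ref{MR} contains the characterization, its proof and the further results.

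\section{Model}\label{Model}

A society $N=\{1,\dots,n\}$, with $n\ge2$, chooses from a finite set $X$ of at least three alternatives. A \emph{preference} is a strict linear order $P_i$ on $X$, and its best alternative $\tau(P_i)$ is its \emph{peak}. A \emph{domain} $\D$ is a set of preferences, common to all agents. For a profile $P=(P_i,P_{-i})\in\D^n$, the sets of peaks in $P$ and in $P_{-i}$ are written $\tau(P)$ and $\tau(P_{-i})$.

\begin{defn}
A \emph{rule} is a function $f:\D^n\to X$. It is \emph{strategy-proof} if there are no $i\in N$, $P\in\D^n$ and $P_i'\in\D$ with $f(P_i',P_{-i})\;P_i\;f(P)$.
\end{defn}

\begin{defn}
A domain is \emph{minimally rich} if each alternative is the peak of one of its preferences.
\end{defn}

A rule is \emph{unanimous} if it selects the common peak whenever all peaks coincide. It is \emph{anonymous} if it is invariant under permutations of the agents, and \emph{tops-only} if it depends only on the agents' peaks.

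\section{Extreme Rules on a Graph}\label{extreme}

Let $G$ be a connected graph with node set $X$, and let $d(x,y)$ be the number of edges on a shortest path from $x$ to $y$. The \emph{interval} between $x$ and $y$ is
\[
I(x,y)=\{v\in X: d(x,v)+d(v,y)=d(x,y)\}.
\]
A set of nodes is \emph{convex} if it contains the interval between any two of its members. The \emph{hull} $H(S)$ of a non-empty set $S$ is the smallest convex set containing $S$. We abbreviate $H(\{x,y\})$ to $H(x,y)$, and write
\[
\Pi(\ell,S)=\arg\min_{v\in H(S)}d(\ell,v).
\]

\begin{defn}
A rule $f$ is an \emph{extreme rule on $G$ with target $\ell\in X$} if $f(P)\in\Pi(\ell,\tau(P))$ for all $P\in\D^n$.
\end{defn}

\begin{remark}
Extreme rules exist for every graph, target and domain. They are unanimous, but because of ties they need not be anonymous or tops-only. If $G$ is a tree and $\ell$ is a leaf, we obtain the rule of \citet{bp}. Rules of this form are also known as target rules. See \citet{thomson} for the line, \citet{klaus} for trees, and \citet{leach} for the formulation with convex hulls on a class of graphs where ties do not occur.
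\end{remark}

Following \citet{chartrand}, call $\ell$ a \emph{boundary node} if, for some $x\in X$, no neighbor of $\ell$ is farther from $x$ than $\ell$ is. The boundary nodes of a tree are its leaves. For any $x,v\in X$ there is a boundary node $\ell$ with $v\in I(x,\ell)$: among all nodes $\ell$ with $v\in I(x,\ell)$, take one farthest from $x$.

We next recall the graphs that appear in our result. A \emph{diamond} is the complete graph on four nodes with one edge removed.

\begin{defn}
A connected graph is \emph{quasi-median} if it has no induced diamond and no induced $K_{2,3}$, and satisfies the following conditions for all $k\ge1$.
\begin{itemize}
\item \emph{Triangle condition at $(x;u,v)$.} If $u,v$ are adjacent and $d(x,u)=d(x,v)=k$, then $u$ and $v$ have a common neighbor at distance $k-1$ from $x$.
\item \emph{Quadrangle condition at $(x;y,z;w)$.} If $y,z$ are distinct non-adjacent neighbors of $w$, $d(x,y)=d(x,z)=k$ and $d(x,w)=k+1$, then $y$ and $z$ have a common neighbor at distance $k-1$ from $x$.
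\end{itemize}
A \emph{median} graph is a quasi-median graph without triangles.
\end{defn}

These definitions are equivalent to the customary ones in terms of medians and quasi-medians of triples \citep{bmw}.\footnote{The quasi-median \emph{spaces} of \citet{np2} are a different notion.} Trees, grids and hypercubes are median. Complete graphs and their Cartesian products are quasi-median. Cycles of length five or more are not. Our proofs use one result from graph theory \citep{mulder,cgs,wilkeit,bmw}.

\begin{fact}\label{F}
If $G$ is quasi-median, then $X$ can be identified with a subset of a product $V_1\times\dots\times V_r$ of finite sets so that:
\begin{enumerate}
\item[(a)] $d(x,y)$ is the number of coordinates in which $x$ and $y$ differ;
\item[(b)] for all $x,y,z\in X$, the set $X$ contains the vector $q(x,y,z)$ whose $j$-th coordinate is $x_j$ if $x_j=y_j$, and $z_j$ otherwise.
\end{enumerate}
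\end{fact}

For a quasi-median graph we always use such coordinates, and we discard the elements of $V_j$ that no node uses. Let $S_j=\{s_j:s\in S\}$, and let $x[j:\alpha]$ be the vector $x$ with its $j$-th coordinate replaced by $\alpha$. By (a), $I(x,y)$ consists of the nodes $v$ with $v_j\in\{x_j,y_j\}$ for all $j$. Hence intervals are convex, and $H(S)\subseteq\prod_jS_j$.

The ends of an edge differ in one coordinate, which we call its \emph{type}. If $\{u,v\}$ has type $j$, then $q(u,v,z)=u[j:z_j]$. So $u[j:\alpha]$ is a node for every $\alpha\in V_j$. These nodes form the only maximal clique $K$ that contains the edge. For any node $z$, the unique node of $K$ closest to $z$ is $K(z)=u[j:z_j]$. In a median graph, every $V_j$ has at most two elements.

\begin{lemma}\label{L1}
Let $G$ be quasi-median. Then $\Pi(\ell,S)$ is the set of all vectors $v\in\prod_jS_j$ such that $v_j=\ell_j$ whenever $\ell_j\in S_j$. In particular, every such vector is a node.
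\end{lemma}

\begin{proof}
These are the vectors of $\prod_jS_j$ that differ from $\ell$ in the fewest coordinates. It is therefore enough to show that each such $v$ lies in $H(S)$.

First let $S=\{x,y\}$, where possibly $x=y$. We only need $v\in X$. Let $T$ be the set of $j$ for which $x_j,y_j,\ell_j$ are pairwise distinct. We use induction on $|T|$. Replace $x,y,\ell$ by $q(y,\ell,x)$, $q(x,\ell,y)$, $q(x,y,\ell)$. This changes nothing on $T$ and makes all three nodes agree with $v$ outside $T$. If $T=\emptyset$, then $v=x$. Otherwise the first edge of a shortest path from $x$ to $y$ has some type $j\in T$, so $x[j:\ell_j]$ is a node. Then $q(x[j:\ell_j],\ell,y)=y[j:\ell_j]$ is a node, so $y$ also lies on an edge of type $j$. Hence $x[j:v_j]$ and $y[j:v_j]$ are nodes. The induction hypothesis, applied to them and $\ell$, gives $v\in X$.

For larger $S$, write $S=S'\cup\{x\}$ with $x\notin S'$ and use induction on $|S|$. Choose $v'\in\prod_jS'_j$ with $v'_j=v_j$ whenever $v_j\in S'_j$. Then $v'$ has the stated form for $S'$, so $v'\in H(S')$. Also $v$ has the stated form for $\{v',x\}$. Thus $v\in H(v',x)\subseteq H(S)$.
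\end{proof}

In particular, on a median graph each target has exactly one extreme rule.

\section{The Main Result}\label{MR}

We begin with the notion of single-peakedness that strategy-proofness will force. Let $G$ be quasi-median. An \emph{orientation} of $G$ assigns a cyclic order to each maximal clique. For distinct nodes $a,b,c$ of a clique, we write $[a,b,c]$ if, going around from $a$, one meets $b$ before $c$.

Given an orientation, every node $\ell$ directs the edges of $G$. For an edge $\{u,v\}$ in the maximal clique $K$, put
\[
u\to_\ell v\quad\text{if}\quad K(\ell)=v\ \text{ or }\ [u,v,K(\ell)].
\]
Exactly one of $u\to_\ell v$ and $v\to_\ell u$ holds. For an edge of type $j$, the direction depends on $\ell$ only through $\ell_j$. A node $p\in Y\subseteq X$ is an \emph{$\ell$-sink} of $Y$ if $u\to_\ell p$ for all neighbors $u\in Y$ of $p$. The set of nodes \emph{on the way from $x$ to $\ell$} is
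\[
J(x,\ell)=\{p\in X: p\text{ is an $\ell$-sink of }I(x,p)\}.
\]
So $p\in J(x,\ell)$ means that the last step of every shortest path from $x$ to $p$ is directed toward $\ell$.

\begin{defn}\label{SP}
A preference $P_i$ is \emph{single-peaked on an orientation of $G$} if, for every $\ell\in X$ and all distinct $a,b\in X$,
\[
b\in J(\tau(P_i),\ell)\ \text{ and }\ a\in J(b,\ell)\quad\Longrightarrow\quad b\;P_i\;a.
\]
A domain is single-peaked on an orientation if all its preferences are.
\end{defn}

\begin{lemma}\label{L2}
Fix an orientation of a quasi-median graph $G$.
\begin{enumerate}
\item[(i)] Every $\ell$-sink of $I(x,y)$ belongs to $\Pi(\ell,\{x,y\})$.
\item[(ii)] $I(x,\ell)\subseteq J(x,\ell)$, with equality if $G$ is median.
\item[(iii)] If $P_i$ is single-peaked with peak $x$, and $[K(x),u,v]$ in a maximal clique $K$, then $u\;P_i\;v$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p\in I(x,y)\setminus\Pi(\ell,\{x,y\})$. Replace $p_j$ by $\ell_j$ whenever $\ell_j\in\{x_j,y_j\}$. By Lemma~\ref{L1}, this gives a node $p^*\ne p$. The first step of a shortest path from $p$ to $p^*$ leads to some $u\in I(x,y)$ with $p\to_\ell u$. So $p$ is not an $\ell$-sink.

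(ii) If $p\in I(x,\ell)$, then $p_j=\ell_j$ whenever $p_j\ne x_j$, so $p\in J(x,\ell)$. Conversely, let $G$ be median and $p\in J(x,\ell)$. If $p_j\ne x_j$, then $\ell_j\in\{x_j,p_j\}$, so $p_j=\ell_j$ by (i) and Lemma~\ref{L1}.

(iii) Let $u'\in I(x,u)$ be a neighbor of $u$. If $u'\in K$, then $u'=K(x)$. Otherwise $v_j=u_j$, where $j$ is the type of $\{u',u\}$. In both cases $u'\to_v u$. Thus $u\in J(x,v)$, and $v\in J(u,v)$ by (ii).
\end{proof}

A median graph has only one orientation. By (ii), Definition~\ref{SP} then says that $b\;P_i\;a$ whenever $b\in I(\tau(P_i),a)\setminus\{a\}$. This is the usual notion, and we simply say that $P_i$ is \emph{single-peaked on $G$}. At the other extreme, on a complete graph, (iii) says that a single-peaked preference lists the alternatives in cyclic order starting from its peak.

\begin{theorem}\label{thm1}
Let $G$ be a connected graph on $X$, let $\D$ be minimally rich, and let $n\ge2$. Then the three conditions below are equivalent.
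\begin{enumerate}
\item Every node is the target of a strategy-proof extreme rule.
\item $G$ is quasi-median, and every boundary node is the target of a strategy-proof extreme rule.
\item $G$ is quasi-median, and $\D$ is single-peaked on some orientation of $G$.
\end{enumerate}
When they hold, each target $\ell$ has exactly one strategy-proof extreme rule. For any preference in $\D$ with peak $\ell$, this rule selects the element of $\Pi(\ell,\tau(P))$ that the preference ranks lowest. In particular, the rule is anonymous and tops-only.
\end{theorem}

When $G$ is a tree, the equivalence of 2 and 3 is the theorem of \citet{bp}.

\begin{proof}
The first two implications share some notation. Let $L$ be a set of nodes such that each $\ell\in L$ has a strategy-proof extreme rule $f^\ell$. Fix an agent $i$ and, for each $x\in X$, a preference $\succ_x$ in $\D$ with peak $x$. Write $\succeq_x$ for its reflexive version. For $\ell\in L$, let $g_\ell(x,y)$ be the outcome of $f^\ell$ when $i$ reports $\succ_x$ and everyone else reports $\succ_y$. Put
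\[
A_\ell(x,y)=\{g_\ell(x,y),g_\ell(y,x)\}\subseteq\Pi(\ell,\{x,y\}).
\]
This set is non-empty and symmetric in $x$ and $y$. Strategy-proofness gives $g_\ell(x,y)\succeq_x g_\ell(x',y)$. It also gives $g_\ell(y,x)\succeq_x g_\ell(y,x')$, by changing the reports of the agents other than $i$ one at a time. Two properties follow.
\begin{itemize}
\item[(A1)] If $p\in A_\ell(x,y)$, $p'\in A_\ell(x',y)$, and one of these two sets is a singleton, then $p\succeq_xp'$.
\item[(A2)] If $p\in A_\ell(x,y)$, then $p\in A_\ell(p,y)$.
\end{itemize}

\begin{claim}\label{C1}
Let $a,b,c$ be pairwise adjacent, and suppose that each of them is strictly closer than the other two to some node of $L$. If $b\succ_ac$, then $c\succ_ba$, and $A_\ell(a,b)=\{b\}$ for every $\ell\in L$ that is strictly closer to $c$ than to $a$ and $b$.
\end{claim}

\begin{proof}
For such an $\ell$ we have $A_\ell(a,b)\subseteq\{a,b\}$ and $A_\ell(c,a)=A_\ell(c,b)=\{c\}$. By (A1), $b\in A_\ell(a,b)$ implies $b\succ_ac$, and $a\in A_\ell(a,b)$ implies $a\succ_bc$. So $c$ is last among $a,b,c$ in at least one of $\succ_a,\succ_b,\succ_c$. The same is true of $a$ and of $b$. Each node is therefore last in exactly one of the three preferences. If $b\succ_ac$, then $c$ is not last in $\succ_b$. Hence $c\succ_ba$ and $a\notin A_\ell(a,b)$.
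\end{proof}

\medskip
\noindent$(1\Rightarrow2)$ Take $L=X$. We must show that $G$ is quasi-median. We use only that the sets $A_\ell(x,y)$ are non-empty symmetric subsets of $\Pi(\ell,\{x,y\})$ satisfying (A1). This assumption passes to the subgraph induced by any convex set, because distances and hulls there are the same as in $G$. By induction on the number of nodes, we may thus assume that every non-empty convex set other than $X$ induces a quasi-median graph. (Connected graphs with at most two nodes are quasi-median.)

If $p\in H(x,y)$, then $A_p(x,y)=\{p\}$ and $A_p(y,y)=\{y\}$. So (A1) yields
\begin{equation}\label{hull}
p\succ_xy\quad\text{for all }p\in H(x,y)\setminus\{y\}.
\end{equation}
Call $x$ and $y$ \emph{antipodes} if $H(x,y)=X$. This relation is symmetric and irreflexive. By \eqref{hull}, an antipode of $x$ is the worst alternative in $\succ_x$, so each node has at most one antipode. If $x$ and $y$ are not antipodes, then $H(x,y)$ induces a quasi-median graph, so $I(x,y)$ is convex.

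\begin{claim}\label{C2}
$G$ has no induced $K_{2,3}$ or diamond, and $I(x,y)$ is convex whenever $d(x,y)\le2$.
\end{claim}

\begin{proof}
If $\{x,y,z\}$ is the larger side of an induced $K_{2,3}$, then $z\in H(x,y)$ and $y\in H(x,z)$. This contradicts \eqref{hull}.

Suppose $x,y,a,b$ induce a diamond with $x,y$ non-adjacent. Label $a,b$ so that $b\succ_ya$. By Claim~\ref{C1}, $A_a(b,y)=\{b\}$. Since $A_a(x,y)=\{a\}$, (A1) gives $a\succ_xb$. Two applications of Claim~\ref{C1} now give $b\succ_ax$ and $A_x(b,a)=\{b\}$. Since $A_x(y,a)=\{a\}$, (A1) gives $a\succ_yb$, a contradiction.

It follows that two nodes at distance two have either one common neighbor or two non-adjacent ones. Their interval is thus an induced path or an induced square. In the second case, the same observation applied to the other diagonal shows that the square is convex. The remaining cases are immediate.
\end{proof}

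\begin{claim}\label{C3}
$G$ satisfies the triangle condition.
\end{claim}

\begin{proof}
Let $u,v$ be adjacent with $d(x,u)=d(x,v)=k$. Suppose that $u\succ_xv$ and that $I(x,v)$ is convex. Take $p\in A_u(x,v)$, so that $p\in I(x,v)$ and $d(p,u)\le1$. As $A_u(u,v)=\{u\}$, we have $p\succeq_xu\succ_xv$. Thus $p\ne v$ and $d(x,p)\le k-1$. So $p$ is at distance $k-1$ from $x$ and is adjacent to both $u$ and $v$. Consequently, \emph{if the condition fails at $(x;u,v)$, then $k\ge3$ and $x$ is an antipode of $u$ or of $v$.}

Now take any failure $(x;u,v)$ with the smallest possible $k$. Then
\begin{equation}\label{nos}
\text{no neighbor $s$ of $x$ has }d(s,u)=d(s,v)=k-1,
\end{equation}
since the condition at $(s;u,v)$ would give the required common neighbor. Let $x'$ be any neighbor of $x$ with $d(x',v)=k-1$. By \eqref{nos}, $d(u,x')=k=d(u,x)$. We show that \emph{the condition also fails at $(u;x,x')$.}

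Suppose instead that $x''$ is adjacent to $x$ and $x'$, with $d(x'',u)=k-1$. By \eqref{nos}, $d(x'',v)=k$. Hence $x'',v\in I(x',u)$ and $x',u\in I(x'',v)$, so $H(x',u)=H(x'',v)$. This set is not $X$, for otherwise the antipodes of $u$ and $v$ would be $x'$ and $x''$, whereas one of them is $x$. It therefore induces a quasi-median graph. Let $t$ be a neighbor of $x'$ with $d(t,v)=k-2$. Then $d(t,u)=k-1$ and $d(t,x'')=2$. The quadrangle condition at $(u;t,x'';x')$, applied inside $H(x',u)$, gives a common neighbor $t'$ of $t$ and $x''$ with $d(t',u)=k-2$. The adjacent nodes $t,t'$ are both at distance two from $x$. The triangle condition holds at this distance, so $x,t,t'$ have a common neighbor $s$. Then $d(s,u)=d(s,v)=k-1$, contrary to \eqref{nos}.

Form a closed walk $z^0,z^1,\dots,z^{2k},z^0$ from a shortest path from $z^0=x$ to $z^k=v$, the edge to $z^{k+1}=u$, and a shortest path back to $x$. Read indices modulo $2k+1$. We have just shown that if the condition fails, with distance $k$, at $(z^h;z^{h+k},z^{h+k+1})$, then the same holds with $h+k+1$ in place of $h$. As $k+1$ and $2k+1$ are coprime, it holds for every $h$. Thus any $k$ consecutive edges of the walk form a shortest path, and its $2k+1$ nodes are distinct. Moreover, each of them has its unique antipode on the walk. This splits an odd number of nodes into pairs, which is impossible.
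\end{proof}

\begin{claim}\label{C4}
$G$ satisfies the quadrangle condition.
\end{claim}

\begin{proof}
Take a failure $(x;y,z;w)$ with the smallest possible $k$. Then $k\ge2$. We first show that
\begin{equation}\label{three}
d(t,z)=3\quad\text{for every neighbor $t$ of $y$ with }d(x,t)=k-1.
\end{equation}
Because the condition fails, $d(t,z)\in\{2,3\}$. Suppose $d(t,z)=2$. Since $d(t,w)=2$, Claim~\ref{C3} gives a common neighbor $s$ of $t,z,w$, and necessarily $d(x,s)=k$. Claim~\ref{C3} then gives a common neighbor $s'$ of $s,z$ with $d(x,s')=k-1$. But $s',s,z,w$ induce a diamond. This proves \eqref{three}, which also holds with $y$ and $z$ interchanged.

Every common neighbor $w'$ of $y$ and $z$ is at distance $k+1$ from $x$. Indeed, distance $k-1$ is excluded by assumption. At distance $k$, Claim~\ref{C3} applied at $(x;y,w')$ would give a node violating \eqref{three}. Since $I(y,z)$ is convex, it follows that $A_x(y,z)\subseteq\{y,z\}$. By symmetry, assume $y\in A_x(y,z)$. As $A_x(w,z)=\{z\}$, (A1) gives $z\succ_wy$.

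Since $z\in H(x,w)$, \eqref{hull} implies $w\notin H(x,z)$. So $x$ and $z$ are not antipodes, and $I(x,z)$ is convex. Take $p\in A_y(x,z)$. Then $p\in I(x,z)$ and $d(p,y)\le2$, so $d(x,p)\ge k-2$.

If $d(x,p)=k$, then $p=z$. Since $A_y(w,x)=\{y\}$, (A1) gives $y\succ_wz$, a contradiction. If $d(x,p)=k-1$, then $p$ is a neighbor of $z$, contrary to \eqref{three} with $y$ and $z$ interchanged. Hence $d(x,p)=k-2$. Now $d(p,y)=d(p,z)=2$ and $d(p,w)=3$, and the condition fails at $(p;y,z;w)$. By minimality, $k=2$ and $p=x$.

We thus have both $y\in A_x(y,z)$ and $x\in A_y(x,z)$. Let $t$ be a common neighbor of $x$ and $y$. By \eqref{three}, both $x$ and $y$ lie in $I(t,z)$. So $A_x(t,z)=\{x\}$ and $A_y(t,z)=\{y\}$. By (A1), $x\succ_ty$ and $y\succ_tx$, a contradiction.
\end{proof}

Claims~\ref{C2}--\ref{C4} show that $G$ is quasi-median.

\bigskip
\noindent$(2\Rightarrow3)$ Let $G$ be quasi-median and let $L$ contain all boundary nodes. For any $x,v\in X$ there is an $\ell\in L$ with $v\in I(x,\ell)$. In coordinates, this reads as follows.
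\begin{itemize}
\item[(E)] For any $x,v\in X$, some $\ell\in L$ has $\ell_j=v_j$ whenever $v_j\ne x_j$.
\end{itemize}
If $b\in I(x,a)$, choose $\ell\in L$ with $a\in I(x,\ell)$. Lemma~\ref{L1} gives $A_\ell(x,b)=\{b\}$ and $A_\ell(a,b)=\{a\}$. By (A1),
\begin{equation}\label{usual}
b\succ_xa\quad\text{for all }b\in I(x,a)\setminus\{a\}.
\end{equation}

By (E), Claim~\ref{C1} applies to every triangle. For distinct nodes of a maximal clique, define $[a,b,c]$ to mean $b\succ_ac$. For fixed $a$ this is a linear order on the rest of the clique, and Claim~\ref{C1} shows that $[a,b,c]$ implies $[b,c,a]$. These are the axioms of a cyclic order, so we have an orientation. Replacing one $\succ_x$ by another preference in $\D$ with peak $x$ does not alter it, because the order on a triangle is determined by the preference at any one of its nodes. The orientation therefore depends only on $G$ and $\D$. By Claim~\ref{C1} and the definition of an extreme rule,
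\begin{equation}\label{edge}
A_\ell(u,v)=\{v\}\quad\text{whenever }\ell\in L\text{ and }u\to_\ell v.
\end{equation}

\begin{claim}\label{C5}
For $\ell\in L$, every $p\in A_\ell(x,y)$ is an $\ell$-sink of $I(x,y)$.
\end{claim}

\begin{proof}
Suppose $p\to_\ell u$ for a neighbor $u\in I(x,y)$. In the coordinate where $u$ and $p$ differ, $u$ agrees with $x$ or $y$, say with $y$. Then $u\in I(y,p)$, so $u\succ_yp$ by \eqref{usual}. But $p\in A_\ell(y,p)$ by (A2), and $A_\ell(u,p)=\{u\}$ by \eqref{edge}. This contradicts (A1).
\end{proof}

\begin{claim}\label{C6}
For $\ell\in L$, no interval has two $\ell$-sinks.
\end{claim}

\begin{proof}
Otherwise choose $\ell\in L$ and distinct $\ell$-sinks $x,y$ of one interval, with $k=d(x,y)$ smallest among all such choices. Since intervals are convex, both are $\ell$-sinks of $I(x,y)$. Let $T$ be the set of coordinates where they differ. By Lemmas~\ref{L1} and~\ref{L2}(i), $\ell_j\notin\{x_j,y_j\}$ for $j\in T$. So every vector in $\prod_j\{x_j,y_j\}$ is a node. By minimality, $I(x,y)$ has no third $\ell$-sink. By Claim~\ref{C5} and symmetry, we may assume $x\in A_\ell(x,y)$.

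Fix $j\in T$, and put $u=y[j:x_j]$ and $v=x[j:y_j]$. As $y$ is an $\ell$-sink, \eqref{edge} gives $A_\ell(u,y)=\{y\}$. Hence $y\succ_ux$ by (A1).

The node $q(u,x,\ell)$ has $j$-th coordinate $x_j$ and agrees with $\ell$ on $T\setminus\{j\}$. It differs from $y$ throughout $T$, so by (E) some $\ell'\in L$ agrees with it on $T$. Then $v\to_{\ell'}x$, and the edges of $I(x,y)$ of types other than $j$ are directed by $\ell'$ as they are by $\ell$. Thus $x$ is an $\ell'$-sink of $I(u,v)=I(x,y)$, and $y$ is an $\ell'$-sink of $I(y,v)$.

By Lemma~\ref{L2}(i), every $\ell'$-sink of $I(u,v)$ has $j$-th coordinate $x_j$, so it is at distance less than $k$ from $x$. Every node of $I(y,v)$ is at distance less than $k$ from $y$. Minimality and Claim~\ref{C5} give $A_{\ell'}(u,v)=\{x\}$ and $A_{\ell'}(y,v)=\{y\}$. Hence $x\succ_uy$ by (A1), a contradiction.
\end{proof}

Now let $\ell\in X$, $b\in J(x,\ell)$ and $a\in J(b,\ell)\setminus\{b\}$. If $\ell_j=x_j$, Lemmas~\ref{L1} and~\ref{L2}(i) give $x_j=b_j=a_j$. So every edge in $I(x,b)$ or $I(b,a)$ has a type $j$ with $\ell_j\ne x_j$. By (E), we may replace $\ell$ by a member of $L$ without changing the direction of any of these edges. Claims~\ref{C5} and~\ref{C6} then give $A_\ell(x,b)=\{b\}$ and $A_\ell(a,b)=\{a\}$. Hence $b\succ_xa$ by (A1). Any preference in $\D$ with peak $x$ may serve as $\succ_x$, so $\D$ is single-peaked on the orientation.

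\bigskip
\noindent$(3\Rightarrow1)$ Fix a target $\ell$ and a preference $\succ_\ell$ in $\D$ with peak $\ell$. Let $\varphi(S)$ be the element of $\Pi(\ell,S)$ that $\succ_\ell$ ranks lowest, and put $f(P)=\varphi(\tau(P))$.

\begin{claim}\label{C7}
$\varphi(S)\in J(s,\ell)$ for every $s\in S$.
\end{claim}

\begin{proof}
Let $p=\varphi(S)$, and let $u\in I(s,p)$ be a neighbor of $p$. Let $j$ be the type of $\{u,p\}$ and $K$ its maximal clique. If $p_j=\ell_j$, then $u\to_\ell p$. Otherwise $\ell_j\notin S_j$. Since $u_j=s_j$, Lemma~\ref{L1} gives $u\in\Pi(\ell,S)$, so $u\succ_\ell p$. The nodes $K(\ell),u,p$ are distinct, and Lemma~\ref{L2}(iii) rules out $[K(\ell),p,u]$. Hence $[u,p,K(\ell)]$, and again $u\to_\ell p$.
\end{proof}

Fix $i$, $P$ and $P_i'$. Write $x=\tau(P_i)$, $S=\tau(P_{-i})$, $b=f(P)$ and $a=f(P_i',P_{-i})$, and suppose $a\ne b$. Define a vector $m$ by
\[
m_j=\begin{cases}a_j&\text{if }b_j\in\{x_j,a_j\},\\ \ell_j&\text{otherwise.}\end{cases}
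\]
We show that $m$ is a node, that $b\in J(x,m)$, and that $a\in J(b,m)$. Single-peakedness then gives $b\;P_i\;a$, so $f$ is strategy-proof.

Choose $z\in\prod_jS_j$ with $z_j=b_j$ whenever $b_j\in S_j$. By Lemma~\ref{L1}, $z\in\Pi(\ell,S)$, so $z$ is a node. If $z_j=\ell_j$, then $\ell_j\in S_j$, so $a_j=\ell_j=m_j$. If $z_j=a_j$, then either $b_j=x_j$, or $b_j\in S_j$ and $b_j=z_j=a_j$. Either way, $m_j=a_j$. By Lemma~\ref{L1}, $m\in\Pi(z,\{a,\ell\})$, so $m$ is a node.

Let $u\in I(x,b)$ be joined to $b$ by an edge of type $j$. Then $b_j\ne x_j$, so $m_j=b_j$ or $m_j=\ell_j$. In the first case $u\to_mb$ by definition, and in the second by Claim~\ref{C7}. Thus $b\in J(x,m)$.

Let $u\in I(b,a)$ be joined to $a$ by an edge of type $j$, so that $u_j=b_j\ne a_j$. If $b_j=x_j$, then $m_j=a_j$ and $u\to_ma$. Otherwise $m_j=\ell_j$, and $b_j=s_j$ for some $s\in S$. Then $u\in I(s,a)$, and Claim~\ref{C7} gives $u\to_ma$. Thus $a\in J(b,m)$.

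\bigskip
\noindent\emph{Uniqueness.} Assume 1--3, and use the orientation constructed in $(2\Rightarrow3)$. Let $f$ be any strategy-proof extreme rule with target $\ell$, and let $p=f(P)$. Take an agent $i$ with peak $s$. In the notation introduced at the start of the proof, choose $L=X$, $f^\ell=f$ and ${\succ_s}=P_i$. By strategy-proofness, the outcome remains $p$ as the other agents switch to $\succ_p$ one at a time. So $p\in A_\ell(s,p)$, and Claim~\ref{C5} gives $p\in J(s,\ell)$. This holds for every $s\in\tau(P)$.

Let $p'$ be the outcome at $P$ of a second such rule. Each coordinate of $p'$ agrees with that of some peak. So each neighbor of $p$ in $I(p,p')$ lies in $I(s,p)$ for some $s\in\tau(P)$. Hence $p$ is an $\ell$-sink of $I(p,p')$. By symmetry so is $p'$, and Claim~\ref{C6} gives $p=p'$.
\end{proof}

The theorem excludes every graph that is not quasi-median, whichever minimally rich domain is chosen. It excludes no others.

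\begin{corollary}\label{cor1}
A connected graph admits a minimally rich domain on which every node is the target of a strategy-proof extreme rule if and only if it is quasi-median.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm1}, it remains to construct a domain on a quasi-median graph. Identify $V_j$ with the integers modulo $|V_j|$, and order each maximal clique cyclically by the coordinate that varies on it. Put
\[
\delta(x,y)=\sum_j\big((y_j-x_j)\bmod|V_j|\big).
\]
This function satisfies the triangle inequality and is positive for $x\ne y$.

Let $p\in J(x,\ell)$ and $p_j\notin\{x_j,\ell_j\}$. By Lemmas~\ref{L1} and~\ref{L2}(i), $\ell_j\ne x_j$ and $p[j:x_j]$ is a node. Since $p[j:x_j]\to_\ell p$, the values $x_j,p_j,\ell_j$ are in cyclic order. It follows that $\delta(x,\ell)=\delta(x,p)+\delta(p,\ell)$ for all $p\in J(x,\ell)$. If $b\in J(x,\ell)$ and $a\in J(b,\ell)\setminus\{b\}$, then
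\[
\delta(x,b)+\delta(b,a)+\delta(a,\ell)=\delta(x,\ell)\le\delta(x,a)+\delta(a,\ell),
\]
so $\delta(x,b)<\delta(x,a)$. For each $x$, rank the nodes by increasing $\delta(x,\cdot)$, breaking ties arbitrarily. These preferences form a minimally rich domain that is single-peaked on the orientation.
\end{proof}

Triangles are compatible with strategy-proofness only because different targets may break ties differently.

\begin{corollary}\label{cor2}
Let $G$ be a connected graph on $X$ and let $\D$ be minimally rich. The following are equivalent.
\begin{enumerate}
\item[(a)] Every extreme rule on $G$, with any target, is strategy-proof.
\item[(b)] For some priority order on $X$, all the extreme rules that break ties by this order are strategy-proof.
\item[(c)] $G$ is a median graph and $\D$ is single-peaked on $G$.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (a) implies (b). Assume (b), and suppose that $a,b,c$ form a triangle, labeled so that $b\succ_ac$. By Claim~\ref{C1}, the rules with targets $c$, $a$ and $b$ give priority to $b$ over $a$, to $c$ over $b$, and to $a$ over $c$. No order does this. So $G$ has no triangle, and Theorem~\ref{thm1} gives (c). Under (c), each target has only one extreme rule, so Theorem~\ref{thm1} gives (a).
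\end{proof}

Even the boundary may contain more targets than are needed. On a median graph $G$, call a non-empty set $L\subseteq X$ \emph{sufficient} if every minimally rich domain on which the extreme rules with targets in $L$ are strategy-proof is single-peaked on $G$.

\begin{theorem}\label{thm2}
Let $G$ be a median graph and $n\ge2$. A non-empty set $L$ is sufficient if and only if, whenever $x\ne b$ and some neighbor of $b$ is farther from $x$ than $b$ is, there is an $\ell\in L$ with $b\in I(x,\ell)$. If $G$ is a tree, this holds if and only if $H(L)$ contains every node that is not a leaf.
\end{theorem}

\begin{proof}
Assume the condition, and consider a minimally rich domain on which the rules with targets in $L$ are strategy-proof. By transitivity, it is enough to prove $b\succ_xa$ when $a$ is a neighbor of $b$ that is farther from $x$. This is trivial if $b=x$. Otherwise take $\ell\in L$ with $b\in I(x,\ell)$. If $a$ is closer to $\ell$ than $b$ is, Lemma~\ref{L1} gives $A_\ell(x,b)=\{b\}$ and $A_\ell(a,b)=\{a\}$. If not, it gives $A_\ell(x,a)=\{b\}$ and $A_\ell(a,a)=\{a\}$. In both cases (A1) yields $b\succ_xa$.

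Conversely, suppose that the condition fails for $x$, $b$ and a farther neighbor $a$ of $b$. Rank the nodes by increasing distance from $x$, placing $b$ last and $a$ first among the nodes at their respective distances. This preference is single-peaked, and $a$ comes immediately after $b$. Interchanging them gives a preference $P^*$ with peak $x$ that is not single-peaked. Add $P^*$ to the domain of all single-peaked preferences. Extreme rules on $G$ are tops-only. By Corollary~\ref{cor2}, a manipulation on the enlarged domain can therefore only be one in which an agent with preference $P^*$ moves the outcome from $b$ to $a$. But by Lemma~\ref{L1}, the outcome for target $\ell$ lies in $I(x,\ell)$ whenever $x$ is a reported peak. For $\ell\in L$ it is thus not $b$. So the rules with targets in $L$ remain strategy-proof, and $L$ is not sufficient.

On a tree, a leaf $b$ imposes no requirement. For any other $b$, the requirement is that $L$ is not contained in a single component of $G-b$. This is the same as $b\in H(L)$.
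\end{proof}

Some remarks on the scope of these results follow.

\begin{remark}
Suppose that the non-leaf nodes of a tree form a path. By Theorem~\ref{thm2}, the two ends of a longest path of the tree form a sufficient set. Two of the rules of \citet{bp} then characterize single-peakedness, however many leaves the tree has.
\end{remark}

\begin{remark}
Breaking ties at random creates no new possibilities. Suppose that every target $\ell$ has a rule selecting a lottery on $\Pi(\ell,\tau(P))$, and that the truthful lottery always stochastically dominates the one obtained by misreporting. Let $A_\ell(x,y)$ be the union of the supports of $g_\ell(x,y)$ and $g_\ell(y,x)$. Stochastic dominance is transitive and gives (A1) and (A2). The proofs of $1\Rightarrow2$ and $2\Rightarrow3$ use strategy-proofness only through these properties, so condition 3 still follows.
\end{remark}

\begin{remark}
A minimally rich domain satisfies the conditions of Theorem~\ref{thm1} for at most one graph. Indeed, distinct nodes $u,v$ are non-adjacent if and only if some $w$ has $w\succ_uv$ and $w\succ_vu$. If they are non-adjacent, any $w\in I(u,v)\setminus\{u,v\}$ will do, by \eqref{usual}. If they lie in a maximal clique $K$ and such a $w$ exists, \eqref{usual} gives $K(w)\succ_uv$ and $K(w)\succ_vu$. Then $[u,K(w),v]$ and $[v,K(w),u]$, which is impossible.
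\end{remark}

\begin{remark}
The proof that $G$ is quasi-median uses all nodes as targets. We do not know whether the boundary nodes alone force this conclusion, which is why it is assumed in condition 2 of Theorem~\ref{thm1}.
\end{remark}

\end{document}
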